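\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rg}{rg}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{The Cost of Row-Action Methods with Mismatched Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many row evaluations $\scp{a_i}{x}$ are needed to solve a consistent linear system of full column rank when the rows are known only through a mismatched adjoint. Let $\kappa$ bound the scaled condition number and let $\delta$ bound the relative mismatch of each row. For $5/\kappa\le\delta<1$, the worst-case number of evaluations needed to halve the root mean square error is $\Theta(\kappa^2+\delta^4\kappa^4)$. The lower bound applies to all adaptive randomized methods, even though we do not charge for arithmetic or for access to the mismatched adjoint. It is attained by a Kaczmarz method with occasional corrections. Hence the cost $O(\kappa^2)$ of the randomized Kaczmarz method can be retained exactly up to a mismatch of order $\kappa^{-1/2}$, while the uncorrected method can fail at order $\kappa^{-1}$. We also treat inconsistent systems. Finally, for underdetermined systems with $n\ge\kappa^2$ unknowns and $\delta\kappa$ above an absolute constant, we show that approximating the minimum-norm solution costs $\Theta(n\delta^2\kappa^2)$ evaluations.
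\end{abstract}

\section{Introduction}

We study linear systems
\begin{equation}\label{eq:system}
Ax=b
\end{equation}
for which one can evaluate single rows, $x\mapsto\scp{a_i}{x}$, but has no direct access to the vectors $a_i$. In their place one has the rows $v_i\approx a_i$ of a matrix $V$. This happens in tomography when projection and backprojection are discretized in different ways. For this situation Lorenz, Rose and Sch\"opfer~\cite{LRS} analyzed the randomized Kaczmarz method with mismatched adjoint (RKMA), which draws a row $i$ and performs the step
\[
x\mapsto x-\frac{\scp{a_i}{x}-b_i}{\scp{a_i}{v_i}}\,v_i .
\]
With an exact adjoint, $O(\kappa^2)$ steps halve the error, where $\kappa$ is the scaled condition number of Strohmer and Vershynin~\cite{SV}. If every row has relative mismatch at most $\delta$, the convergence theorem of~\cite{LRS} gives the same cost for $\delta\le 1/(8\kappa)$, and for $\delta=\sqrt2/\kappa$ the method can fail (Remark~\ref{rem:rkma}). This raises the question: \emph{How large may the mismatch be before every method needs more row evaluations than the randomized Kaczmarz method?}

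Iterations with unmatched pairs were studied in~\cite{EH}. Known remedies for their divergence are a shift, which perturbs the problem~\cite{DHHR}, and variants of GMRES~\cite{SHJP}; see~\cite{HHT} for an overview. These remedies work with complete products $Ax$. If no adjoint is available at all, one can sample it by random forward evaluations~\cite{LST}, at the price of a factor of the dimension. For that case Derezi\'nski, Epperly and Meyer~\cite{DEM} proved that $\Omega(n)$ complete products are necessary, even for orthogonal $n\times n$ matrices. An $\Omega(n^2)$ bound for queries $y^TAx$ is derived from rank testing in~\cite{CHL}, without control of the condition number. Neither lower bound takes an approximate adjoint into account.

We show that the answer to the question is $\delta\asymp\kappa^{-1/2}$. More precisely, for consistent systems of full column rank and $5/\kappa\le\delta<1$, the worst-case number of row evaluations needed to halve the error is
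\[
\kappa^2+\delta^4\kappa^4
\]
up to absolute constants (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For well-conditioned systems, where $\kappa^2\asymp n$, the affordable mismatch thus grows from $n^{-1/2}$ to $n^{-1/4}$, and no further. Methods that use only complete products cannot achieve this improvement (Remark~\ref{rem:products}). Throughout, we count row evaluations and no other operations.

\section{The overdetermined consistent case}

Let $A,V\in\RR^{m\times n}$ have rows $a_i^T$ and $v_i^T$, put $w_i=a_i-v_i$, and let $p_i>0$ be probabilities. For $\kappa\ge1$ and $0<\delta<1$ we call $(A,V,p)$ \emph{admissible} if
\begin{equation}\label{eq:mismatch}
\norm{v_i}=1,\qquad \norm{w_i}\le\delta\qquad\text{for all } i,
\end{equation}
and
\begin{equation}\label{eq:cond}
\sum_{i}p_i\scp{a_i}{x}^2\ge\kappa^{-2}\norm{x}^2\qquad\text{for all }x\in\RR^n.
\end{equation}
The normalization of $v_i$ is obtained by scaling the equations. If one starts from a matrix without mismatch and takes $p_i$ proportional to its squared row norms, the best $\kappa$ is its scaled condition number $\norm{A}_F/\sigma_{\min}(A)$. Taking the trace in~\eqref{eq:cond} shows that $n\le4\kappa^2$.

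A \emph{method} receives $V,p,b,\kappa,\delta$ and learns about $A$ only through \emph{row evaluations} $(i,x)\mapsto\scp{a_i}{x}$. It may choose $i$ and $x$ adaptively and at random, and it computes exactly. We denote by $N(\kappa,\delta)$ the infimum of all $N$ for which there is a method with the following property. For every admissible triple, of any size, and every $b=A\hat x$, it makes at most $N$ evaluations in expectation and returns $\tilde x$ with
\begin{equation}\label{eq:goal}
\EE\norm{\tilde x-\hat x}^2\le\tfrac14\norm{\hat x}^2 .
\end{equation}

\subsection{Bounding the cost from below}

We write $P_Y$ for the orthogonal projection onto a subspace $Y$ and $\one$ for a vector of ones. Two standard estimates will be used.
\begin{itemize}
\item[(G)] For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ and for $t>0$, each of the bounds $\sigma_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-t$ and $\sigma_{\max}\le\sqrt{n_1}+\sqrt{n_2}+t$ fails with probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{DS}.
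\item[(S)] If $u$ is uniform on the unit sphere of $\RR^D$, $\dim Y\le h<D$ and $t>h/D$, then $\PP(\norm{P_Yu}^2\ge t)\le(etD/h)^{h/2}e^{-tD/2}$~\cite[Lemma 2.2]{DG}.
\end{itemize}

We will hide a small random system in the mismatch. Let $\theta$ be uniform on the unit sphere of $\RR^d$, and let $\xi_1,\dots,\xi_{4d}$ be standard Gaussian vectors in $\RR^d$, independent of each other and of $\theta$. Let $G\in\RR^{4d\times d}$ have the rows
\begin{equation}\label{eq:planted}
g_j=\tfrac18\theta+(I-\theta\theta^T)\xi_j .
\end{equation}
Then $G\theta=\frac18\one$, so the right hand side carries no information about the solution.

The first lemma shows that finding $\theta$ is, up to a constant, as expensive as reading all of $G$. Second moments of truncated likelihood ratios have been used for planted vectors and matrix-vector queries by Simchowitz, El Alaoui and Recht~\cite{SER}. We use this idea row by row. Rows that receive many queries need separate treatment, because they can give exact equations for $\theta$.

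\begin{lem}\label{lem:planted}
There is an absolute constant $\eta>0$ such that the following holds for all sufficiently large $d$. If a method makes at most $\lfloor\eta d\rfloor^2$ row evaluations of $G$ and returns $\tilde\theta$, then
\[
\PP\big(\norm{\tilde\theta-\theta}^2<0.99\big)\le e^{-d/1000}.
\]
\end{lem}

\begin{proof}
Put $h=\lfloor\eta d\rfloor$ and $s=1/100$. By fixing the random choices of the method we may assume that it is deterministic. By Gram--Schmidt we may assume that the query vectors for any one row are orthonormal. Call a run \emph{successful} if the projection of $\theta$ onto the span of the output has squared norm larger than $s$. This is the case whenever $\norm{\tilde\theta-\theta}^2<0.99$.

\emph{Step 1: Rows with many queries.}
At most $h$ rows receive more than $h$ queries. For a set $J$ of $h$ row indices, let $\mathcal M_J$ follow the given method, except that it stops with output $0$ instead of posing an $(h+1)$-st query to a row outside $J$. If the given method is successful, then so is some $\mathcal M_J$. For small $\eta$ the number of sets $J$ is at most $(4ed/h)^h\le e^{0.0005d}$. It therefore suffices to show that each $\mathcal M_J$ is successful with probability at most $e^{-0.0015d}$.

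Fix $J$ and let $G_J$ consist of the rows in $J$. We compare the true law $\PP$ with the law $\PP_0$ under which $g_j$ is replaced by $\xi_j$ for all $j\notin J$. The pair $(\theta,G_J)$ has the same distribution under both laws. For $j\notin J$ put
\[
s_j=\sum_y\scp{y}{\theta}^2,\qquad X_j=\sum_y\scp{y}{\theta}\scp{y}{g_j},
\]
where $y$ runs over the queries to row $j$ answered so far. For the analysis we interrupt the run just before a query is answered that would raise some $s_j$ above $s$. Let $\mathcal E$ be the event that the run is interrupted or ends successfully. It contains the success event of $\mathcal M_J$, and it is determined by $\theta$, $G_J$ and the answers given before the run is interrupted or ends.

\emph{Step 2: The likelihood ratio.}
Condition on $(\theta,G_J)$, and let $\phi_\sigma$ denote the centered normal density with variance $\sigma$. Under $\PP$ the rows outside $J$ are independent standard Gaussian vectors conditioned on $\scp{g_j}{\theta}=\frac18$. For a standard Gaussian row and fixed queries, the law of $\scp{g_j}{\theta}$ given the answers is $\mathcal N(X_j,1-s_j)$. By Bayes' formula, the likelihood ratio of these answers is $\ell(s_j,X_j)$, where
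\[
\ell(\sigma,X)=\frac{\phi_{1-\sigma}(\frac18-X)}{\phi_1(\frac18)} .
\]
Each query is a function of the earlier answers, so the conditional densities of the successive answers are the same as for fixed queries. Multiplying them shows that the answers of the possibly interrupted run have the likelihood ratio
\[
\Lambda=\frac{d\PP}{d\PP_0}=\prod_{j\notin J}\ell(s_j,X_j).
\]

For $0\le\sigma\le s$ and a standard normal $Z$, define
\[
F(\sigma,X)=\EE\big[\ell(s,X+\sqrt{s-\sigma}\,Z)^2\big].
\]
The identity $\phi_{1-s}*\phi_{s-\sigma}=\phi_{1-\sigma}$ and Jensen's inequality give $\ell^2\le F$. Under $\PP_0$, an answer from a row outside $J$ changes one pair $(s_j,X_j)$ to $(s_j+t^2,X_j+tZ)$. Here $t=\scp{y}{\theta}$ is determined by the past, $s_j+t^2\le s$, and $Z$ is standard normal and independent of the past. Hence $\prod_{j\notin J}F(s_j,X_j)$ is a martingale under $\PP_0$, and $\EE_0\Lambda^2\le F(0,0)^{4d-h}$.

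The number $\EE\,\phi_{1-s}(\frac18-\sqrt s Z)^2$ is the density at $(\frac18,\frac18)$ of a standard bivariate normal vector with correlation $s$. Thus
\[
F(0,0)=(1-s^2)^{-1/2}\exp\Big(\frac{s}{64(1+s)}\Big)\le e^{1/4000},
\]
and we obtain
\begin{equation}\label{eq:second}
\EE_0\Lambda^2\le e^{0.001d}.
\end{equation}

\emph{Step 3: The event $\mathcal E$ under $\PP_0$.}
Let $\mathcal M_J$ run to its end. Consider the spans of the queries to each row outside $J$, and the span of the output. These are at most $4d$ subspaces of dimension at most $h$, and on $\mathcal E$ one of them satisfies $\norm{P_Y\theta}^2>s$. Under $\PP_0$ they are independent of $\theta$ given $G_J$.

Let $K$ be the row space of $G_J$, which has dimension $h$ almost surely. The vector $P_K\theta$ is determined by $G_J$, since $G_J\theta=\frac18\one$. Given $\theta$, the restriction of $G_J$ to $\theta^\perp$ is a standard Gaussian $h\times(d-1)$ matrix. By (G), for small $\eta$ all $h$ singular values of $G_J$ are at least $\sqrt d/4$, except with probability $e^{-d/8}$. In that case
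\[
\norm{P_K\theta}^2\le\frac{h}{64}\cdot\frac{16}{d}\le\frac\eta4\le0.001 .
\]
The joint law of $(\theta,G_J)$ is invariant under orthogonal maps of $\RR^d$. So, given $G_J$, the direction $u$ of $\theta-P_K\theta$ is uniform on the unit sphere of $K^\perp$. The space $Y'=(K+Y)\cap K^\perp$ has dimension at most $h$, and
\[
\norm{P_Y\theta}^2\le\norm{P_{K+Y}\theta}^2\le\norm{P_K\theta}^2+\norm{P_{Y'}u}^2 .
\]
Now (S) with $t=0.009$ gives, for small $\eta$ and large $d$,
\[
\PP_0(\mathcal E)\le e^{-d/8}+4d\,(ed/h)^{h/2}e^{-0.0045(d-h)}\le e^{-0.004d}.
\]
By~\eqref{eq:second} and the Cauchy--Schwarz inequality,
$\PP(\mathcal E)=\EE_0(\Lambda 1_{\mathcal E})\le e^{-0.0015d}$.
\end{proof}

The difficulty of this system is not caused by bad conditioning:

\begin{lem}\label{lem:sv}
With probability tending to one as $d\to\infty$, all singular values of $G/\sqrt d$ lie in $[\frac15,4]$.
\end{lem}

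\begin{proof}
Condition on $\theta$ and let $\Xi$ have the rows $\xi_j^T$. For $x=\alpha\theta+x'$ with $x'\perp\theta$ we have $Gx=\frac\alpha8\one+\Xi x'$, where $\norm{\frac18\one}=\sqrt d/4$. The upper bound follows from (G).

Projecting $Gx$ onto $\one^\perp$ and applying (G) to a $(4d-1)\times(d-1)$ matrix gives $\norm{Gx}\ge0.9\sqrt d\,\norm{x'}$ for all $x$, with probability tending to one. The space $\Xi(\theta^\perp)$ is a uniformly random subspace of dimension $d-1$ in $\RR^{4d}$. Its distance from $\one/\norm{\one}$ therefore tends to $\sqrt{3/4}>0.85$ in probability, which gives $\norm{Gx}\ge0.85\,|\alpha|\sqrt d/4$. Together,
\[
\norm{x}^2\le\big(0.9^{-2}+16\cdot0.85^{-2}\big)\frac{\norm{Gx}^2}{d}\le25\,\frac{\norm{Gx}^2}{d}.\qedhere
\]
\end{proof}

Spreading each row of $G$ over many equations makes the mismatch small and leads to the lower bound:

\begin{thm}\label{thm:lower}
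There is an absolute constant $c>0$ such that
\[
N(\kappa,\delta)\ge c\,(\kappa^2+\delta^4\kappa^4)\qquad\text{for }5/\kappa\le\delta<1 .
\]
The bound remains true if one admits only systems in which $\sigma_{\max}(A)\le20\,\sigma_{\min}(A)$, $p$ is uniform, and $V$ is an identity matrix or a stack of four identity matrices.
\end{thm}

\begin{proof}
Consider a method that achieves~\eqref{eq:goal} with at most $N$ evaluations in expectation.

\emph{The term $\kappa^2$.}
Let $t=\lceil\kappa^2/25\rceil$, $m=n=t+1$ and $V=I$, and denote the unit vectors by $e_0,\dots,e_t$. With independent uniform signs $\epsilon_i$ put
\[
a_0=e_0,\qquad a_i=e_i+\epsilon_i t^{-1/2}e_0\quad(1\le i\le t),\qquad b=e_0 .
\]
Then $t^{-1/2}\le\delta$, $\norm A\le2$, $\norm{A^{-1}}\le2$ and $4n\le\kappa^2$, so the system is admissible. Its solution $\hat x=e_0-t^{-1/2}\sum_i\epsilon_ie_i$ has squared norm $2$. Given the run of the method, the signs in the rows that were never evaluated are still uniform. The mean square error, averaged over the signs, is therefore at least $(t-N)/t$. Hence $N\ge t/2\ge\kappa^2/50$.

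\emph{The term $\delta^4\kappa^4$.}
Put
\[
r=\lceil25/\delta^2\rceil,\qquad d=\Big\lfloor\frac{\kappa^2}{100r}\Big\rfloor\ge\Big\lfloor\frac{\delta^2\kappa^2}{2600}\Big\rfloor,\qquad n=dr .
\]
If $d$ is below an absolute constant, then $\delta\kappa$ is bounded and the first part proves the theorem. So let $d$ be large.

Divide the $n$ coordinates into $d$ groups of size $r$, and let the columns of $U\in\RR^{n\times d}$ be the normalized indicator vectors of the groups. Split $G/\sqrt d$ into four square blocks $G^{(1)},\dots,G^{(4)}$ and set
\begin{equation}\label{eq:hard}
A=\begin{pmatrix}I+U(G^{(1)}-I)U^T\\ \vdots\\ I+U(G^{(4)}-I)U^T\end{pmatrix},\qquad
V=\begin{pmatrix}I\\ \vdots\\ I\end{pmatrix},\qquad
b=\frac{\one}{8\sqrt n}.
\end{equation}
Then $\hat x=U\theta$ solves~\eqref{eq:system}, and $A^TA=4(I-UU^T)+UG^TGU^T/d$. On the event of Lemma~\ref{lem:sv}, the singular values of $A$ lie in $[\frac15,4]$. With $p_i=1/(4n)$ this gives~\eqref{eq:cond}, because $100n\le\kappa^2$. On the same event each row of $A-V$ has norm at most $5/\sqrt r\le\delta$. So the system is admissible with probability at least $\frac12$.

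Stop the method if it attempts more than $10N$ evaluations. By two applications of Markov's inequality, on every admissible system the stopped method satisfies
\begin{equation}\label{eq:markov}
\PP\big(\norm{\tilde x-\hat x}\le0.6\norm{\hat x}\big)\ge1-\tfrac{0.25}{0.36}-\tfrac1{10}\ge\tfrac15 .
\end{equation}
The data $V,p,b$ do not depend on $G$, and a row evaluation of $A$ at $x$ can be answered by one row evaluation of $G$ at $U^Tx$. Thus at most $10N$ evaluations of $G$ produce $\tilde\theta=U^T\tilde x$ with $\norm{\tilde\theta-\theta}\le0.6$, with probability at least $\frac1{10}$. Lemma~\ref{lem:planted} forces $10N>\lfloor\eta d\rfloor^2$.
\end{proof}

\begin{rem}[Relation to the result of Lorenz, Rose and Sch\"opfer]\label{rem:rkma}
By~\cite[Theorem 2.2]{LRS}, one step of RKMA reduces the mean square error by the factor $1-\lambda$ if $\lambda>0$. With $c_i=\scp{a_i}{v_i}$, this constant can be written as
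\[
\lambda=\min_{\norm x=1}\sum_ip_i\Big[\Big(\frac2{c_i}-\frac1{c_i^2}\Big)\scp{a_i}{x}^2-\frac2{c_i}\scp{a_i}{x}\scp{w_i}{x}\Big].
\]
Let $\delta\kappa\le\frac18$ and $t=(\sum_ip_i\scp{a_i}{x}^2)^{1/2}\ge1/\kappa$. Then $c_i\in[\frac34,\frac54]$, and the sum is at least $\frac89t^2-\frac83\delta t\ge\frac59t^2$. Hence $\lambda\ge1/(2\kappa^2)$.

On the other hand, let $A=I$ with $n\ge3$, and let $v_i$ be the normalization of $e_i-\one/n$. With uniform $p$ this is admissible for $\kappa=\sqrt n$ and $\delta=\sqrt2/\kappa$. Steps along the $v_i$ never change $\scp{\one}{x}$, so no choice of probabilities or stepsizes makes RKMA converge from all starting points.
\end{rem}

\begin{rem}[Complete products]\label{rem:products}
For the system~\eqref{eq:hard}, a complete product $Ax$ can be answered by $4d$ row evaluations of $G$. If $\delta\kappa$ exceeds an absolute constant, the proof above shows that a method that uses only complete products needs $\Omega(\delta^2\kappa^2)$ of them. Each consists of $4n\ge\kappa^2/50$ row evaluations. So every such method, GMRES included, has worst-case cost $\Omega(\delta^2\kappa^4)$. At $\delta=\kappa^{-1/2}$ this is $\Omega(\kappa^3)$, while the method below needs $O(\kappa^2)$.
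\end{rem}

\subsection{Attaining the bound}

Let $\chi\in\{0,1\}$ be a random variable with $\PP(\chi=1)=\delta^2$. For a fixed row $i$,
\begin{equation}\label{eq:direction}
\begin{aligned}
\EE(v_i+\chi\delta^{-2}w_i)&=a_i,\\
\EE\norm{v_i+\chi\delta^{-2}w_i}^2&=\norm{a_i}^2+(\delta^{-2}-1)\norm{w_i}^2\le2+2\delta\le4 .
\end{aligned}
\end{equation}
So it is enough to correct the direction $v_i$ in a fraction $\delta^2$ of the steps. Reading $w_i$ would take $n$ evaluations. Instead we use adjoint sampling as in~\cite{LST}. In step $k$, with row $i_k$ and new independent standard Gaussian vectors $\xi_1,\dots,\xi_B$, we form
\begin{equation}\label{eq:probe}
\hat w_k=\frac1B\sum_{l=1}^B\scp{w_{i_k}}{\xi_l}\,\xi_l .
\end{equation}
This takes $B$ evaluations. Given $i_k=i$, the vector $\hat w_k$ has mean $w_i$ and covariance $(\norm{w_i}^2I+w_iw_i^T)/B\preceq(2\delta^2/B)I$.

We will take $B\asymp\delta^2\kappa^2$, which can be much smaller than $n$. The sampling error is then large in norm, although it is small in each fixed direction. We allow it to accumulate in the iterate, but we subtract its main contribution from the residual that drives the corrections. For this we need, for $j<k$ and a stepsize $\omega$,
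\begin{equation}\label{eq:ckj}
\begin{aligned}
M_{kj}&=(I-\omega v_{i_{k-1}}v_{i_{k-1}}^T)\cdots(I-\omega v_{i_{j+1}}v_{i_{j+1}}^T),\\
c_{kj}&=\scp{\hat w_j-w_{i_j}}{M_{kj}^Tv_{i_k}},
\end{aligned}
\end{equation}
where $M_{j+1,j}=I$. Since $M_{kj}$ involves only $V$, each $c_{kj}$ costs a single evaluation of the earlier row $i_j$. In effect we run a second iteration that is never formed explicitly. Implicit Kaczmarz iterates with sampled inner products also appear, in a different access model, in the work of Shao and Montanaro~\cite{SM}.

At the end we remove the accumulated sampling error by regression. We use the following case of a theorem of Chen and Price~\cite[Theorem 1.1]{CP}. For every $X\in\RR^{m\times n}$ there is a random diagonal matrix $W$ with $O(n)$ nonzero entries, whose law depends only on $X$, such that for every $f\in\RR^m$ the vector $\tilde z=(WX)^+Wf$ satisfies
\[
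\EE\norm{X(\tilde z-z^*)}^2\le\norm{Xz^*-f}^2,\qquad z^*=X^+f .
\]
By the Pythagorean theorem this implies
\begin{equation}\label{eq:CP}
\EE\norm{X(\tilde z-z)}^2\le2\norm{Xz-f}^2\qquad\text{for every }z\in\RR^n.
\end{equation}
We apply it to $X=QV$, where $Q=\diag(\sqrt{p_i})$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $X^TX$ with eigenvalue at least $1/(4\kappa^2)$. The complete method is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Randomized Kaczmarz with sampled corrections}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE starting point $x_0$ and the data $V,p,b,\kappa,\delta$
\ENSURE new approximation $x^+$
\STATE set $\omega=\frac18$, $L=\lceil1200\kappa^2\rceil$ and $B=\lceil\delta^2L\rceil$
\STATE draw $T$ uniformly from $\{0,\dots,L-1\}$
\FOR{$k=0,\dots,T-1$}
\STATE draw independently $i_k\sim p$ and $\chi_k\in\{0,1\}$ with $\PP(\chi_k=1)=\delta^2$
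\STATE set $r_k=\scp{a_{i_k}}{x_k}-b_{i_k}$ and $x_{k+1}=x_k-\omega r_kv_{i_k}$
\IF{$\chi_k=1$}
\STATE compute $\hat w_k$ by~\eqref{eq:probe}, and $c_{kj}$ by~\eqref{eq:ckj} for all $j<k$ with $\chi_j=1$
\STATE set $\rho_k=r_k+\omega\delta^{-2}\sum_{j<k,\ \chi_j=1}c_{kj}\rho_j$
\STATE replace $x_{k+1}$ by $x_{k+1}-\omega\delta^{-2}\rho_k\hat w_k$
\ENDIF
\ENDFOR
\STATE draw $W$ and compute $\tilde z=(WX)^+WQ(Ax_T-b)$
\STATE return $x^+=x_T-\Pi\tilde z$
\end{algorithmic}
\end{algorithm}

For the analysis we let the loop run for all $k<L$, and we define $\hat w_k$ and $\rho_k$ by the same formulas also when $\chi_k=0$. We split the iterate as $x_k=y_k+z_k$, where
\begin{equation}\label{eq:z}
z_k=-\omega\delta^{-2}\sum_{j<k}\chi_j\rho_jM_{kj}(\hat w_j-w_{i_j})
\end{equation}
is the accumulated sampling error.

\begin{lem}\label{lem:energy}
Let $(A,V,p)$ be admissible, $b=A\hat x$ and $\Delta=\norm{x_0-\hat x}^2$. Then
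\[
\EE\norm{y_T-\hat x}^2\le\frac{8\kappa^2\Delta}{L},\qquad
\EE\rho_T^2\le\frac{18\Delta}{L},\qquad
\EE\scp{u}{z_T}^2\le\frac{\Delta}{B}
\]
for every fixed unit vector $u$.
\end{lem}

\begin{proof}
Write $i=i_k$. By~\eqref{eq:ckj} and~\eqref{eq:z} we have
\begin{equation}\label{eq:rho}
\rho_k=r_k-\scp{v_i}{z_k}
\end{equation}
and
\[
z_{k+1}=z_k-\omega\scp{v_i}{z_k}v_i-\omega\delta^{-2}\chi_k\rho_k(\hat w_k-w_i).
\]
Subtracting this from the update of $x_k$ gives
\begin{equation}\label{eq:y}
y_{k+1}=y_k-\omega\rho_k\,(v_i+\chi_k\delta^{-2}w_i).
\end{equation}
Moreover, \eqref{eq:rho} can be written as
\[
\rho_k=\alpha_k+\beta_k,\qquad\alpha_k=\scp{a_i}{y_k-\hat x},\qquad\beta_k=\scp{w_i}{z_k}.
\]
Put $R=\sum_{k<L}\EE\rho_k^2$. This is finite, since for fixed indices $i_j$ and fixed $\chi_j$ all quantities are polynomials in Gaussian variables.

We first estimate $z_k$. Condition on all $i_j$ and $\chi_j$. Then the $M_{kj}$ are fixed matrices of norm at most one, and $\rho_j$ depends only on the Gaussian vectors drawn before step $j$. So the terms of~\eqref{eq:z} are martingale differences. We add their covariances, remove the conditioning, and use that $\chi_j$ is independent of $\rho_j$. This gives $\EE z_k=0$ and, for every fixed unit vector $u$,
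\begin{equation}\label{eq:cov}
\EE\scp{u}{z_k}^2\le\frac{\omega^2}{\delta^4}\cdot\frac{2\delta^2}{B}\sum_{j<k}\EE(\chi_j\rho_j^2)\le\frac{R}{32B}.
\end{equation}
Since $i_k$ is independent of $z_k$, it follows that
\begin{equation}\label{eq:beta}
\EE\beta_k^2\le\frac{\delta^2R}{32B}\le\frac{R}{32L}.
\end{equation}

Now we estimate $y_k$. The variable $\chi_k$ is independent of $(y_k,i_k,\rho_k)$. From \eqref{eq:direction}, \eqref{eq:y} and the identity $2\rho_k\alpha_k=\rho_k^2+\alpha_k^2-\beta_k^2$ we get
\begin{align*}
\EE\norm{y_{k+1}-\hat x}^2
&\le\EE\norm{y_k-\hat x}^2-2\omega\,\EE(\rho_k\alpha_k)+4\omega^2\,\EE\rho_k^2\\
&=\EE\norm{y_k-\hat x}^2-\tfrac18\,\EE\big(\tfrac12\rho_k^2+\alpha_k^2-\beta_k^2\big).
\end{align*}
Summation over $k$ yields
\begin{equation}\label{eq:energy}
\tfrac12R+\sum_{k<L}\EE\alpha_k^2\le8\norm{x_0-\hat x}^2+\sum_{k<L}\EE\beta_k^2 .
\end{equation}
By~\eqref{eq:beta} the right hand side is at most $8\Delta+R/32$. Hence $R\le18\Delta$ and $\sum_k\EE\alpha_k^2\le8\Delta$. Condition~\eqref{eq:cond} gives $\EE\alpha_k^2\ge\kappa^{-2}\EE\norm{y_k-\hat x}^2$. Averaging over $T$ and inserting the bound on $R$ into~\eqref{eq:cov} proves the three estimates.
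\end{proof}

Together with the final regression, this gives the matching upper bound:

\begin{thm}\label{thm:upper}
Let $\kappa\ge1$ and $0<\delta<1$, let $(A,V,p)$ be admissible and let $b=A\hat x$. Then Algorithm~\ref{alg} satisfies
\[
\EE\norm{x^+-\hat x}^2\le\tfrac14\norm{x_0-\hat x}^2
\]
and makes $O(\kappa^2+\delta^4\kappa^4)$ row evaluations in expectation. Consequently,
\[
N(\kappa,\delta)=\Theta(\kappa^2+\delta^4\kappa^4)\qquad\text{for }5/\kappa\le\delta<1,
\]
with absolute constants.
\end{thm}

\begin{proof}
We decompose the error as
\begin{equation}\label{eq:three}
x^+-\hat x=(y_T-\hat x)+(I-\Pi)z_T+\Pi(z_T-\tilde z).
\end{equation}
The first term is bounded by Lemma~\ref{lem:energy}.

For the second term, let $u$ be a unit vector in the range of $I-\Pi$. Then $\norm{QAu}\ge1/\kappa$ and $\norm{QVu}\le1/(2\kappa)$, so $\norm{Q(A-V)u}^2\ge1/(4\kappa^2)$. Since $\norm{Q(A-V)}_F^2\le\delta^2$, the rank of $I-\Pi$ is at most $4\delta^2\kappa^2$. Summing the last estimate of Lemma~\ref{lem:energy} over an orthonormal basis gives
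\[
\EE\norm{(I-\Pi)z_T}^2\le\frac{4\delta^2\kappa^2\Delta}{B}\le\frac{4\kappa^2\Delta}{L}.
\]

For the third term, put $f=Q(Ax_T-b)$. Since $i_T$ is independent of $(x_T,z_T)$, equation~\eqref{eq:rho} shows that $\EE\norm{Xz_T-f}^2=\EE\rho_T^2$. The matrix $W$ is independent of the loop, so~\eqref{eq:CP} gives
\[
\EE\norm{\Pi(z_T-\tilde z)}^2\le4\kappa^2\,\EE\norm{X(z_T-\tilde z)}^2\le8\kappa^2\,\EE\rho_T^2\le\frac{144\kappa^2\Delta}{L}.
\]
By~\eqref{eq:three} and Minkowski's inequality,
\begin{equation}\label{eq:final}
\EE\norm{x^+-\hat x}^2\le(\sqrt8+2+12)^2\,\frac{\kappa^2\Delta}{L}\le\frac{289\kappa^2\Delta}{L},
\end{equation}
and this is at most $\Delta/4$.

The residuals $r_k$ and the vector $Wf$ take at most $L+O(n)=O(\kappa^2)$ evaluations. The vectors $\hat w_k$ take at most $\delta^2LB$ evaluations in expectation, and the numbers $c_{kj}$ at most $\delta^4L^2/2$. These two counts add up to $O(\delta^2\kappa^2+\delta^4\kappa^4)$. The last claim follows by taking $x_0=0$ and using Theorem~\ref{thm:lower}.
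\end{proof}

Restarting the algorithm gives linear convergence for every $\delta<1$, even if $V$ is rank deficient. Moreover, the evaluations caused by the mismatch can be reused. After a preparation phase, the rate of Strohmer and Vershynin is restored up to a constant:

\begin{cor}\label{cor:reuse}
Let $(A,V,p)$ be admissible and $0<\tau\le\frac12$. There is a preparation phase that does not depend on $b$ and makes $O\big((1+\delta^4\kappa^4)\log(n/\tau)\big)$ row evaluations in expectation, after which the following holds with probability at least $1-\tau$. For every $b=A\hat x$ and every $0<\varepsilon<1$, a further $O\big(\kappa^2\log\frac{n}{\tau\varepsilon}\big)$ evaluations give $\tilde x$ with $\norm{\tilde x-\hat x}\le\varepsilon\norm{\hat x}$.
\end{cor}

\begin{proof}
Draw all random choices for $l=\lceil\log_2(n/\tau)\rceil$ independent calls of Algorithm~\ref{alg}. The required $\hat w_k$ and $c_{kj}$ depend on neither $b$ nor $x_0$, and we compute them in advance. After that, each call costs $O(\kappa^2)$ evaluations.

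The $l$ calls, performed one after the other, map the error $x_0-\hat x$ to $H(x_0-\hat x)$, where the random matrix $H$ does not depend on $b$ or $x_0$. Applying Theorem~\ref{thm:upper} to the columns of $H$ gives $\EE\norm H_F^2\le n4^{-l}$. By Markov's inequality, $\norm H^2\le2^{-l}$ except with probability $n2^{-l}\le\tau$. On this event it suffices to start at $0$ and repeat the same $l$ calls $\lceil2\log_2(1/\varepsilon)/l\rceil$ times.
\end{proof}

\begin{rem}[Other costs]
Algorithm~\ref{alg} stores its history, applies the matrices $M_{kj}^T$, and uses all of $V$ to form $W$ and $\Pi$. It is optimal in the number of row evaluations. We make no such claim for arithmetic or memory, and the constants have not been optimized.
\end{rem}

\section{Inconsistent overdetermined systems}

The corrections do not make the method sensitive to errors in the right hand side. The error levels out at the same order as in Needell's estimate for an exact adjoint~\cite{Needell}, namely $\kappa$ times the noise level.

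\begin{thm}
Let $(A,V,p)$ be admissible, $b=A\hat x+\nu$ and $\gamma^2=\sum_ip_i\nu_i^2$. The result $x^{(l)}$ of $l$ successive independent calls of Algorithm~\ref{alg} satisfies
\[
\EE\norm{x^{(l)}-\hat x}^2\le4^{-l}\norm{x_0-\hat x}^2+50\,\kappa^2\gamma^2 .
\]
\end{thm}

\begin{proof}
In the proof of Lemma~\ref{lem:energy} we now have $\beta_k=\scp{w_{i_k}}{z_k}-\nu_{i_k}$. Since $z_k$ has mean zero and is independent of $i_k$, estimate~\eqref{eq:beta} becomes $\EE\beta_k^2\le R/(32L)+\gamma^2$. The other steps do not use consistency. Hence the lemma and~\eqref{eq:final} hold with $\Delta=\norm{x_0-\hat x}^2+L\gamma^2/8$, and
\[
\EE\norm{x^+-\hat x}^2\le\tfrac14\norm{x_0-\hat x}^2+37\kappa^2\gamma^2 .
\]
Iterating this inequality proves the claim.
\end{proof}

\section{Underdetermined systems}

Let now $m\le n$, and let $A$ and $V$ have full row rank. Under the conditions of~\cite[Theorem 4.1]{LRS}, RKMA started at zero converges to the solution in $\rg V^T$. With an exact adjoint the limit would be the minimum-norm solution $\hat x=A^+b$. We determine the cost of recovering the latter.

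We keep~\eqref{eq:mismatch} and require~\eqref{eq:cond} only for $x\in\rg A^T$. Let $N^+(n,\kappa,\delta)$ be defined like $N(\kappa,\delta)$, for systems of this kind with $n$ unknowns and with $\hat x=A^+b$ in~\eqref{eq:goal}. Residuals cannot detect sampling errors in $\ker A$, and the cost now depends on the dimension.

\begin{thm}
There is an absolute constant $C_0$ such that for $0<\delta<1$, $\delta\kappa\ge C_0$ and $n\ge\kappa^2$,
\[
N^+(n,\kappa,\delta)=\Theta(n\delta^2\kappa^2).
\]
The lower bound already holds for systems with $AV^T=I$.
\end{thm}

\begin{proof}
For the upper bound, let $L=\lceil32\kappa^2\rceil$ and $\omega=\frac18$. Run~\eqref{eq:y} explicitly from $y_0=0$ with $\rho_k=\scp{a_{i_k}}{y_k}-b_{i_k}$, and read $w_{i_k}$ with $n$ evaluations whenever $\chi_k=1$. Return $y_T$, with $T$ uniform on $\{0,\dots,L-1\}$. The expected cost is at most $L+\delta^2Ln=O(n\delta^2\kappa^2)$.

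Inequality~\eqref{eq:energy} holds with $\alpha_k=\rho_k$ and $\beta_k=0$, so $R\le\frac{16}3\norm{\hat x}^2$. The component of $y_T-\hat x$ in $\rg A^T$ therefore has mean square at most $\kappa^2R/L\le\frac16\norm{\hat x}^2$. The component in $\ker A$ is a sum of the martingale differences $-\omega\rho_k(\chi_k\delta^{-2}-1)P_{\ker A}w_{i_k}$. Its mean square is at most $\omega^2R\le\frac1{12}\norm{\hat x}^2$. This proves~\eqref{eq:goal}.

For the lower bound, put
\[
r=\lceil2/\delta^2\rceil,\qquad d=\Big\lfloor\frac{\kappa^2}{10^4r}\Big\rfloor,\qquad m=dr,\qquad n'=n-m .
\]
For large $C_0$ we have $d\asymp\delta^2\kappa^2$, $n'\ge n/2$ and $\sqrt{d/n'}<0.006$. Let $U\in\RR^{m\times d}$ consist of normalized group indicators as in the proof of Theorem~\ref{thm:lower}, and let $\Gamma\in\RR^{d\times n'}$ have independent $\mathcal N(0,1/n')$ entries. With $u=\one/\sqrt d$ and uniform $p$, set
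\[
A=(I,\ U\Gamma),\qquad V=(I,\ 0),\qquad b=Uu .
\]
By (G), for large $C_0$ the singular values of $\Gamma$ lie in $[0.99,1.01]$ with probability at least $\frac12$. On this event $\norm{w_i}\le1.01/\sqrt r\le\delta$. Since also $AA^T\succeq I$ and $m\le\kappa^2$, the system belongs to our class. Its minimum-norm solution has the blocks
\[
\hat x_1=U(I+\Gamma\Gamma^T)^{-1}u,\qquad\hat x_2=\Gamma^T(I+\Gamma\Gamma^T)^{-1}u .
\]
The bounds on the singular values give $\norm{\hat x}\le0.72$ and $\norm{2\hat x_2-\Gamma^Tu}\le0.02$. So $\norm{\tilde x-\hat x}\le0.6\norm{\hat x}$ implies $\norm{2\tilde x_2-\Gamma^Tu}\le0.9$. By~\eqref{eq:markov}, a method of expected cost $N$ thus locates $\Gamma^Tu$ within distance $0.9$ with probability at least $\frac1{10}$, using at most $10N$ row evaluations of $\Gamma$.

Suppose that $10N\le dn'/10$, and let $Y_j$ be the span of the queries to row $j$ of $\Gamma$. Given the run of the method, the rows of $\Gamma$ are independent Gaussian vectors with covariances $(I-P_{Y_j})/n'$. Hence $\Gamma^Tu$ is conditionally Gaussian with covariance
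\[
\Sigma=\frac1{dn'}\sum_{j=1}^d(I-P_{Y_j}),\qquad 0.9\le\operatorname{trace}\Sigma\le1,\qquad\norm\Sigma\le\frac1{n'} .
\]
Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson's inequality). The squared distance from the mean has expectation at least $0.9$ and variance at most $2/n'$. By Chebyshev's inequality, every ball of radius $0.9$ has conditional probability at most $2/(0.09^2n')$. For large $C_0$ this is less than $\frac1{10}$, a contradiction. Hence $N>dn'/100$.
\end{proof}

\section{Conclusion}

For consistent systems of full column rank and $5/\kappa\le\delta<1$, a mismatched adjoint adds a term of order $\delta^4\kappa^4$ to the worst-case number of row evaluations needed to halve the error. The guarantee of~\cite{LRS} can therefore be extended, at the same order of cost but with a modified method, from a mismatch of order $\kappa^{-1}$ to one of order $\kappa^{-1/2}$. No method extends it further. For the minimum-norm solution of an underdetermined system, no bound independent of the dimension exists once $\delta\kappa$ is large.

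Two questions remain open. Our lower bounds concern constant accuracy, and we do not know whether the logarithm in the preparation phase of Corollary~\ref{cor:reuse} is necessary. We also do not know whether the threshold $\kappa^{-1/2}$ can be reached by a method that, like RKMA, stores only a few vectors.

\end{document}
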